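\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Exhaustive identifiability analysis for partially observed near-linear stochastic differential equations in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Structural identifiability concerns which parameters of a model are determined by ideal data. For partially observed stochastic differential equations (SDEs), moment methods produce identifiable parameter combinations, but cannot in general show that none are missing. We resolve this for two-dimensional SDEs that are linear in the hidden variable and analytic in the observed one. The noise may be correlated and multiplicative, and the initial law is arbitrary. We replace the infinite moment hierarchy by one second-order input-output equation. We then prove that, outside two explicit degenerate classes, non-identifiability has exactly three causes: an affine change of the hidden variable, the addition to it of a Gaussian variable, and the addition to it of gamma variables. From a fixed non-degenerate initial state, only the first cause remains. We obtain exhaustive sets of identifiable combinations for semi-logistic, geometric and Lotka-Volterra models, the last of which lay beyond the exact moment method.
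\end{abstract}

\section{Introduction}

Stochastic models of biological systems are usually calibrated to data in which some states are not measured. Before calibration, one would like to know which parameters the distribution of the measured states determines. This question of \emph{structural identifiability} has two halves. One must find combinations of parameters that are identifiable, and one must show that the list is \emph{exhaustive}. Only then is it safe to reparameterise a model in terms of the list.

For ordinary differential equations, the standard approach eliminates the hidden states to obtain input-output equations, whose coefficients are then examined \cite{LG}. For stationary linear Gaussian systems, the question is answered by stochastic realisation theory \cite{LP}. Other work on stochastic models treats the generators of fully observed linear SDEs and reaction networks \cite{Wang,Faul}, and velocity-jump processes with a hidden discrete state \cite{Cecc}. Partially observed non-linear SDEs were studied through moment closure in \cite{B20}.

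The closest work to ours is that of Browning, Chappell, Rahkooy, Loman and Baker \cite{B25}. For a class of two-dimensional near-linear SDEs, they eliminate hidden moments from the exact moment hierarchy and obtain an infinite sequence of necessarily satisfied equations. They point out three limitations. The resulting lists need not be exhaustive. Reading identifiability from the coefficients rests on a conjectured linear independence of moments. Finally, the elimination fails for the Lotka-Volterra model. They also ask for one general equation from which identifiability could be read directly.

In this work, we give such an equation and use it to address all three limitations. Section~\ref{sec:prelim} introduces the models and two non-degeneracy conditions, which hold generically and can be checked from the coefficients. Section~\ref{sec:main} derives the equation and proves our main result, Theorem~\ref{thm:main}: a necessary and sufficient condition for two models, with any initial laws, to give the same observations. Theorem~\ref{thm:fixed} treats a fixed initial state. Section~\ref{sec:ex} applies the results to the two-dimensional examples of \cite{B25}. Three technical proofs are deferred to the Appendix.

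Several of our tools are borrowed. The equation is a pathwise filtering equation in the manner of \cite{Davis}, written for a conditional moment generating function (compare \cite{CEK}). Moving the endpoint of the observed path is Dupire's vertical perturbation \cite{Dupire}. Comparing filtering problems through their operators goes back to Brockett \cite{Brockett}, and our sufficiency proof is an intertwining argument as in \cite{RP}. The Gaussian ambiguity extends the freedom in the state covariance known from linear theory \cite{LP}. The gamma ambiguity is akin to the parameter symmetries of random polymers \cite{OC,Petrov,CGS}. Our contribution is the classification, which shows that there are no further ambiguities.

\section{Preliminaries}\label{sec:prelim}

Let $U$ be an open interval. A \emph{model} is an SDE on $U\times\R$ of the form
\begin{equation}\label{eq:model}
\begin{aligned}
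\dd x&=\big(f_0(x)+f_1(x)y\big)\dd t+\sigma(x)\cdot\dd\mathbf W,\\
\dd y&=\big(g_0(x)+g_1(x)y\big)\dd t+\big(\rho_0(x)+\rho_1(x)y\big)\cdot\dd\mathbf W,
\end{aligned}
\end{equation}
where $\mathbf W$ is a vector Wiener process and only $x$ is observed. We assume that all coefficients are real-analytic on $U$, that $\sigma$ has no zero, and that $f_1\not\equiv0$. The solution exists until the time $\zeta\le\infty$ at which $x$ leaves every compact subset of $U$. We assume neither stationarity nor finite moments.

Every polynomial system accepted by the algorithm of \cite{B25} has the form \eqref{eq:model} with $f_1$ constant, as one sees by applying their stencil condition to $x$, $y$, $x^2$ and $y^2$. Our standing assumptions exclude only those with $\sigma\equiv0$ or $f_1\equiv0$, and require us to stop the process at zeros of $\sigma$.

\begin{definition}
The \emph{observed law} is the law of $(x_t)_{t<\zeta}$. In a parametrised family, a parameter combination is \emph{identifiable} if equality of observed laws, from any pair of initial laws, forces it to take equal values. A set of identifiable combinations is \emph{exhaustive} if any two parameter vectors on which it agrees give the same observed law from some pair of initial laws.
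\end{definition}

This is the distributional notion of \cite{B25}, with the initial law treated as unknown. For example, an \emph{affine change} $y\mapsto T(x)y+j(x)$, with $T$ nowhere zero, never alters the observed law.

The quadratic variation of $x$ determines $|\sigma|^2$ on an interval, and hence on $U$. So $|\sigma|^2$ is always identifiable, and \emph{from now on we compare only models with the same $|\sigma|^2$}. They share the coordinate $X=\int\dd x/|\sigma|$, whose range we again call $U$. Let $r_i=\rho_i\cdot\sigma/|\sigma|$, and set $Y=Ty+j$, where $T>0$, $\dd T/\dd X=-r_1T$ and $\dd j/\dd X=-r_0T$. By It\^o's lemma, the model has the \emph{normal form}
\begin{equation}\label{eq:normal}
\dd X=A\,\dd t+\dd W_1,\qquad \dd Y=B\,\dd t+(S_0+S_1Y)\cdot\dd\mathbf W^\perp,
\end{equation}
with $\mathbf W^\perp$ independent of $W_1$ and
\[
A=A_0+A_1Y,\qquad B=B_0+B_1Y+B_2Y^2,\qquad Q:=|S_0+S_1Y|^2=Q_0+Q_1Y+Q_2Y^2 .
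\]
The coefficients are analytic functions of $X$, with $A_1\not\equiv0$ and $B_2=-r_1A_1$. Conversely, every system \eqref{eq:normal} with $B_2/A_1$ analytic arises in this way. An affine change between two normal forms has constant coefficients, because both have zero covariation between $X$ and $Y$.

Fix primitives $\alpha'=A_0$ and $\varphi'=A_1$, and write $\mu=\lambda-\varphi(X)$ for a new variable $\lambda$. Define
\begin{equation}\label{eq:P}
\begin{aligned}
P_2(X,\lambda)&=\tfrac12Q_2\mu^2+B_2\mu-\tfrac12A_1^2,\\
P_1(X,\lambda)&=\tfrac12Q_1\mu^2+B_1\mu-A_0A_1-\tfrac12A_1',\\
P_0(X,\lambda)&=\tfrac12Q_0\mu^2+B_0\mu-\tfrac12A_0^2-\tfrac12A_0',
\end{aligned}
\qquad\qquad \cP_X=P_2\partial_\lambda^2+P_1\partial_\lambda+P_0 .
\end{equation}
Together with $\alpha$ and $\varphi$, these operators determine $A$, $B$ and $Q$. We use two elementary facts. First, if $A_1(X)\ne0$, then all roots of $P_2(X,\cdot)$ are real and simple, since $Q_2\ge0$ and $P_2(X,\varphi(X))<0$. Second, $Q_2(X)=0$ implies $Q_1(X)=0$.

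\begin{definition}
A model is \emph{reducible} if some space of analytic functions on a $\lambda$-interval, of dimension one or two, is invariant under every $\cP_X$. It is \emph{mirror-symmetric} if there are a real $\lambda_0$ and a rational function $h$ such that, after the substitution $\partial_\lambda\mapsto\partial_\lambda+h(\lambda)$, every $\cP_X$ is invariant under $\lambda\mapsto2\lambda_0-\lambda$. It is \emph{regular} if it is neither.
\end{definition}

These properties are unaffected by affine changes and by the choice of primitives. A convenient test is the following.

\begin{lemma}\label{lem:test}
If multiplication by $\lambda$ lies in the algebra generated by the $\cP_X$ and the constants, then the model is regular.
\end{lemma}

\begin{proof}
No non-zero finite-dimensional space of analytic functions is invariant under multiplication by $\lambda$. A mirror symmetry would fix every element of the substituted algebra. This algebra still contains $\lambda$, which the reflection moves.
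\end{proof}

Regularity is therefore generic. Modulo constants, $\cP_X$ is a combination of eight monomials $\lambda^i\partial_\lambda^k$. The function $g_0$ enters only the coefficient $B_0-Q_0\varphi$ of $\lambda$. Unless this coefficient is a linear combination of the other seven, as functions of $X$, some linear combination of the $\cP_X$ equals $\lambda$ plus a constant. Thus, \emph{with the other coefficients fixed, every $g_0$ outside an affine space of dimension at most seven gives a regular model}.

\section{Partially observed near-linear systems}\label{sec:main}

Throughout, $\cM$ and $\tilde\cM$ are two models, and tildes denote quantities belonging to the second.

\subsection{A single input-output equation}

Let $\mathbb P^0$ be the measure under which the drift of $X$ in \eqref{eq:normal} is removed, so that $X$ is a Wiener process. Under $\mathbb P^0$, we let $\zeta$ also account for explosion of $Y$. By Girsanov's theorem, localised to compact sets, and It\^o's lemma, the true law on $\{t<\zeta\}$ has density $e^{\alpha(X_t)+\varphi(X_t)Y_t}R_t$ with respect to $\mathbb P^0$. Here
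\[
R_t=\mathbf 1_{t<\zeta}\exp\Big(-\alpha(X_0)-\varphi(X_0)Y_0-\int_0^t\varphi(X_s)\,\dd Y_s-\frac12\int_0^t(A^2+\partial_XA)\,\dd s\Big).
\]
Conditioning on the path of $X$, we define
\[
G_t(\lambda)=\E^0\big[R_te^{\lambda Y_t}\,\big|\,X\big],\qquad u_t(\xi)=e^{\alpha(\xi)}G_t(\varphi(\xi)).
\]
Then $u_t(X_t)$ is the likelihood of the observed path up to time $t$. The value $u_t(\xi)$ can be viewed as this likelihood with the endpoint of the path moved to $\xi$. Let $\cK_X$ be $\cP_X$ expressed in the variable $\xi$:
\begin{equation}\label{eq:K}
\cK_X=\sum_{i=0}^2P_i\big(X,\varphi(\xi)\big)D^i,\qquad D=\frac{\partial_\xi-A_0(\xi)}{A_1(\xi)} .
\end{equation}

\begin{lemma}\label{lem:io}
For $\mathbb P^0$-almost every path, the following holds at each $t_0>0$, before the exit from $U$, with $A_1(X_{t_0})\ne0$. There are open intervals $I\ni t_0$ and $J\supset X(I)$ such that $u$ is finite on $I\times J$, is analytic in $\xi$, has all its $\xi$-derivatives jointly $C^1$, and satisfies
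\begin{equation}\label{eq:io}
\partial_tu_t=\cK_{X_t}u_t .
\end{equation}
If the initial state is deterministic and $A_1(X_0)\neq0$, the same holds with $I=(0,\varepsilon)$ and $J\ni X_0$, and $u_t\to u_0$ as $t\downarrow0$.
\end{lemma}

The proof is in Appendix~\ref{app:io}. Equation \eqref{eq:io} is our input-output equation. To see that $u$ is observed, we use the roughness of the path.

\begin{lemma}\label{lem:graph}
Let $X:I\to J$ be continuous and nowhere differentiable. Let $F(t,\xi)$ be analytic in $\xi\in J$, with all $\xi$-derivatives jointly $C^1$ on $I\times J$. If $F(t,X_t)=0$ for all $t\in I$, then $F\equiv0$.
\end{lemma}

\begin{proof}
Suppose that $\partial_\xi^kF$ vanishes on the graph of $X$. If $\partial_\xi^{k+1}F$ were non-zero at a point of the graph, the implicit function theorem would make $X$ differentiable there. By induction, all $\xi$-derivatives vanish on the graph, and analyticity completes the proof.
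\end{proof}

\begin{proposition}\label{prop:K}
Suppose that $\cM$ and $\tilde\cM$ have the same observed law. For almost every path, on every rectangle $I\times J$ where Lemma~\ref{lem:io} applies to both models, $u=\tilde u$. Moreover, either $\cK_X=\tilde\cK_X$ for all $X\in U$, or the space $V=\operatorname{span}\{u_t|_J:t\in I\}$ has dimension at most two and is invariant under every $\cK_X$. In particular, if $\cM$ is irreducible, then $\cK=\tilde\cK$.
\end{proposition}

\begin{proof}
The likelihoods $u_t(X_t)$ and $\tilde u_t(X_t)$ agree almost surely at rational times, and so throughout $I$ by continuity. Lemma~\ref{lem:graph} gives $u=\tilde u$. By \eqref{eq:io}, for each fixed $\xi\in J$, the function
\[
(t,X)\mapsto(\cK_X-\tilde\cK_X)u_t(\xi)
\]
vanishes on the graph of the path. By Lemma~\ref{lem:graph}, it vanishes on $I\times U$. If some $\cK_X-\tilde\cK_X$ is non-zero, then $V$ lies in the kernel of a non-zero operator of order at most two, so $\dim V\le2$.

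In that case $\partial_tu_t\in V$. Let $\ell$ be a finite combination of point evaluations that annihilates $V$. Then $\ell(\cK_Xu_t)$ vanishes on the graph, and hence for all $X$. Since $V$ is the common kernel of these functionals, $\cK_XV\subset V$.

Finally, fix $t_0$ such that $t_0<\zeta$ with positive probability. On this event, almost surely, $A_1\tilde A_1(X_{t_0})\ne0$ and $u_{t_0}(X_{t_0})>0$. Thus $V\ne0$ for some rectangle, and the second alternative makes $\cM$ reducible.
\end{proof}

The coefficients of \eqref{eq:io} are thus identifiable in every irreducible model. No independence conjecture is needed.

\subsection{Classification of indistinguishable models}

For a non-vanishing function $w(\lambda)$ with $h=w'/w$, the operator $w\cP_Xw^{-1}$ has coefficients
\begin{equation}\label{eq:conj}
P_2,\qquad P_1-2hP_2,\qquad P_0-hP_1+(h^2-h')P_2 .
\end{equation}
We call $\tilde\cM$ the \emph{$w$-transform} of $\cM$ if
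\[
\tilde\varphi=\varphi,\qquad \tilde\alpha=\alpha-\log w(\varphi),\qquad \tilde\cP_X=w\cP_Xw^{-1}\quad\text{for all }X\in U .
\]
For instance, the translation $Y\mapsto Y+j$ is the $e^{j\lambda}$-transform.

\begin{definition}
A function $w$ is \emph{admissible} for $\cM$ in the following two cases.
\begin{itemize}
\item \emph{Gaussian.} $Q_2\equiv B_2\equiv0$, and $w=e^{k\lambda^2/2}$ with $k\in\R$.
\item \emph{Gamma.} $w=\prod_i|\lambda-\lambda_i|^{-\nu_i}$, a product over zero, one or two distinct real $\lambda_i$, where $\nu_i\ne0$ and
\begin{equation}\label{eq:res}
P_2(X,\lambda_i)=0,\qquad P_1(X,\lambda_i)=(1-\nu_i)\,\partial_\lambda P_2(X,\lambda_i)\qquad\text{for all }X\in U.
\end{equation}
\end{itemize}
\end{definition}

In the Gaussian case, \eqref{eq:conj} shows that the transform is
\begin{equation}\label{eq:gauss}
\begin{aligned}
\tilde A_0&=A_0-kA_1\varphi, &\tilde B_0&=B_0+k\big(A_0A_1+\tfrac12A_1'-B_1\varphi\big)-k^2A_1^2\varphi,\\
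\tilde B_1&=B_1+kA_1^2, &\tilde Q&=Q-2kB_1-k^2A_1^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:gamma}
For $w=\prod_i|\lambda-\lambda_i|^{-\nu_i}$ with $\nu_i\neq0$, the coefficients \eqref{eq:conj} are polynomial in $\lambda$ for all $X$ if and only if \eqref{eq:res} holds. In that case $\lambda_i\notin\varphi(U)$, and the $w$-transform is a model with the same $A_1$, $B_2$ and $Q$.
\end{lemma}

\begin{proof}
The second coefficient in \eqref{eq:conj} is regular at $\lambda_i$ exactly when $P_2(X,\lambda_i)=0$. The third then has at most a simple pole, with residue $\nu_iP_1+\nu_i(\nu_i-1)\partial_\lambda P_2$. This proves the first claim.

For $\mu=\lambda_i-\varphi(X)$, the identity $P_2(X,\lambda_i)=0$ reads $(\mu')^2=Q_2\mu^2+2r_1\mu\mu'$. Hence $|\mu'|\le C|\mu|$ locally. Since $\mu\not\equiv0$, Gr\"onwall's inequality shows that $\mu$ has no zero.

As $h=O(1/\lambda)$, the coefficients \eqref{eq:conj} have degree at most two and unchanged $\lambda^2$ terms. Substituting $\lambda=\varphi(X)$ gives the values required by \eqref{eq:P}, with $A_0$ replaced by $A_0-A_1h(\varphi)$. The terms linear in $\mu$ then define the new $B_0$ and $B_1$.
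\end{proof}

Write an admissible function as $w=w_+/w_-$. Here $w_+$ collects the factors with $k>0$ or $\nu_i>0$, and $1/w_-$ collects the rest. Let $\eta^\pm_X$ be random variables with moment generating functions
\[
\E\, e^{\theta\eta^\pm_X}=w_\pm\big(\varphi(X)+\theta\big)\big/w_\pm\big(\varphi(X)\big).
\]
A Gaussian factor contributes a normal variable with mean $|k|\varphi(X)$ and variance $|k|$. A gamma factor contributes an independent standard gamma variable of shape $|\nu_i|$, divided by $\lambda_i-\varphi(X)$. Let $\Lambda_\pm$ be the Markov kernels $(X,Y)\mapsto(X,Y+\eta^\pm_X)$.

\begin{theorem}\label{thm:main}
Let $\cM$ and $\tilde\cM$ have arbitrary initial laws $\pi$ and $\tilde\pi$. Suppose that $\cM$ is irreducible. Suppose also that neither model is mirror-symmetric, or that $\tilde A_1/A_1$ is constant. Then the observed laws are equal if and only if, after an affine change of $\tilde Y$ and for a suitable choice of primitives, there is an admissible $w$ such that
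\begin{enumerate}
\item[(a)] $\tilde\cM$ is the $w$-transform of $\cM$, and
\item[(b)] $\pi\Lambda_+=\tilde\pi\Lambda_-$.
\end{enumerate}
Conditions (a) and (b) are sufficient without any of the hypotheses.
\end{theorem}

The proof uses two lemmas, established in Appendices~\ref{app:rigid} and~\ref{app:inter}.

\begin{lemma}\label{lem:rigid}
If $\cK=\tilde\cK$, $\cM$ is irreducible, and neither model is mirror-symmetric, then $\tilde\varphi$ is an affine function of $\varphi$.
\end{lemma}

\begin{lemma}\label{lem:inter}
Let $w$ be of Gaussian form with $k\ge0$, or of gamma form with $\nu_i>0$ and $\lambda_i\notin\varphi(U)$, and let $\Lambda$ be its kernel. Suppose that a model $\hat\cM$ is the $w$-transform of $\cM$. Start $\cM$ from $\pi$ and $\hat\cM$ from $\pi\Lambda$. Then, for all $t$ and all bounded measurable $H$ and $f$,
\[
\hat\E\big[H(X_{[0,t]})f(X_t,Y_t);\,t<\zeta\big]=\E\big[H(X_{[0,t]})\,\Lambda f(X_t,Y_t);\,t<\zeta\big].
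\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Let $\hat\cM$ be the $w_+$-transform of $\cM$, which by (a) is also the $w_-$-transform of $\tilde\cM$. In the Gaussian case it is one of the two given models. In the gamma case it is a model by Lemma~\ref{lem:gamma}. By Lemma~\ref{lem:inter} and (b), both observed laws equal that of $\hat\cM$ started from $\pi\Lambda_+$.

\emph{Necessity of (a).} Proposition~\ref{prop:K} gives $\cK=\tilde\cK$. By hypothesis or by Lemma~\ref{lem:rigid}, $\tilde\varphi$ is affine in $\varphi$. Rescale $\tilde Y$ and choose the primitive so that $\tilde\varphi=\varphi$. This does not alter the observed law, so $\cK=\tilde\cK$ still holds. On an interval where $A_1\ne0$, define $w$ by $w(\varphi)=e^{\alpha-\tilde\alpha}$. Then $\tilde\cP_X=w\cP_Xw^{-1}$ for all $X\in U$. By \eqref{eq:conj}, $\tilde P_2=P_2$ and
\[
h=\frac{P_1-\tilde P_1}{2P_2}\qquad\text{at every $X$ with $A_1(X)\ne0$.}
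\]
The numerator has degree at most two. If $Q_2(X)=0$, then $Q_1(X)=\tilde Q_1(X)=0$, and its degree is at most one.

If $Q_2\equiv B_2\equiv0$, the denominator is constant in $\lambda$, so $h=j+k\lambda$. Otherwise, choose $X$ so that the denominator is non-constant. Its degree is then at least that of the numerator, and its roots are real and simple. Hence $h=j-\sum_i\nu_i/(\lambda-\lambda_i)$ with at most two terms, and Lemma~\ref{lem:gamma} gives \eqref{eq:res}.

In both cases, a translation of $\tilde Y$ removes $j$, and the constant in $\tilde\alpha$ normalises $w$. The identity $w(\varphi)=e^{\alpha-\tilde\alpha}$ extends to $U$ by analyticity. This proves (a).

\emph{Necessity of (b).} Fix $t>0$. For almost every path that remains in $U$ up to time $t$, Proposition~\ref{prop:K} gives $u_t=\tilde u_t$ near $X_t$. Thus $w_+G_t=w_-\tilde G_t$ near $\varphi(X_t)$. Consider the finite measure
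\[
\varpi_t(\dd Y)=\E^0\big[e^{\alpha(X_t)+\varphi(X_t)Y_t}R_t;\ Y_t\in\dd Y\,\big|\,X\big],
\]
whose moment generating function is $\theta\mapsto e^{\alpha(X_t)}G_t(\varphi(X_t)+\theta)$. We have $e^\alpha/w_+(\varphi)=e^{\tilde\alpha}/w_-(\varphi)$. So the convolutions of $\varpi_t$ with the law of $\eta^+_{X_t}$, and of $\tilde\varpi_t$ with the law of $\eta^-_{X_t}$, have the same moment generating function near zero. They are therefore equal. Integrating over paths gives
\[
\E\big[\Lambda_+f(X_t,Y_t);\,t<\zeta\big]=\tilde\E\big[\Lambda_-f(X_t,Y_t);\,t<\zeta\big]
\]
for bounded continuous $f$. The functions $\Lambda_\pm f$ are bounded and continuous, so letting $t\downarrow0$ gives (b).
\end{proof}

\begin{corollary}\label{cor:count}
Within a family of regular models, two members give the same observed law from some pair of initial laws exactly when (a) holds after an affine change. Up to affine changes:
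\begin{enumerate}
\item[(i)] if $Q_2\equiv B_2\equiv0$, the models indistinguishable from $\cM$ lie in the one-parameter family \eqref{eq:gauss};
\item[(ii)] otherwise there are at most four of them, including $\cM$, and there is only $\cM$ unless \eqref{eq:res} has a solution with $\nu_i\ne0$.
\end{enumerate}
If only $w=1$ is admissible, the coefficients of the SDE satisfied by $(x,v)$, where $v=f_0(x)+f_1(x)y$, are identifiable and exhaustive.
\end{corollary}

\begin{proof}
The kernels $\Lambda_\pm$ commute, so $\pi=\pi_0\Lambda_-$ and $\tilde\pi=\pi_0\Lambda_+$ satisfy (b) for any $\pi_0$. In \eqref{eq:res}, each $\lambda_i$ is one of at most two simple roots, and it determines $\nu_i$. Finally, two models differ by an affine change exactly when they give the same SDE for $(x,v)$ on an interval where $f_1\tilde f_1\ne0$. Indeed, their normal forms then differ by a constant affine map on that interval, and so on $U$.
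\end{proof}

The same conclusions hold for systems observed at equilibrium. By Lemma~\ref{lem:inter}, $\Lambda_\pm$ carry stationary laws to stationary laws of $\hat\cM$. So (b) follows from (a) whenever both models are stationary and $\hat\cM$ has only one stationary law.

\subsection{Constant initial condition}

From a fixed initial state, the Gaussian and gamma ambiguities disappear and regularity is not needed.

\begin{theorem}\label{thm:fixed}
Suppose that each model starts from a deterministic state at which $f_1\ne0$ and the diffusion matrix is non-singular. Then the observed laws are equal if and only if an affine change carries one model and its initial state to the other.
\end{theorem}

\begin{proof}
Only necessity needs proof. Translate so that $Y_0=\tilde Y_0=0$, and take $\alpha(X_0)=\tilde\alpha(X_0)=0$. Then $G_0=\tilde G_0=1$, and $Q_0,\tilde Q_0>0$ at $X_0$. Apply Proposition~\ref{prop:K} with $I=(0,\varepsilon)$. Letting $t\downarrow0$ gives $\alpha=\tilde\alpha$.

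If $V$ were finite-dimensional and invariant, it would contain $u_0$ and every $\cK_{X_0}^nu_0$. This is impossible, because $\cP_{X_0}^n1$ is a polynomial of degree exactly $2n$. Hence $\cK=\tilde\cK$.

Let $\psi=\tilde\varphi\circ\varphi^{-1}$ near $\varphi(X_0)$. Applying both operators to $e^\alpha$, and comparing their leading coefficients, gives at $X=X_0$
\[
\tilde P_0(\psi)=P_0(\lambda),\qquad \tilde P_2(\psi)=(\psi')^2P_2(\lambda).
\]
Both sides of the first identity are quadratics with positive leading coefficient. After real affine changes of $\lambda$ and $\psi$, it reads $\psi^2=\lambda^2+\kappa$. After the corresponding rescaling of $P_2$ and $\tilde P_2$, the second becomes $\psi^2\tilde P_2(\psi)=\lambda^2P_2(\lambda)$.

If $\kappa\ne0$, the conic $\psi^2=\lambda^2+\kappa$ is irreducible, so this identity holds at all of its complex points. Taking $\lambda=0$ and then $\psi=0$ gives $\tilde P_2(\sqrt\kappa)=P_2(\sqrt{-\kappa})=0$. One of these roots is not real, which is a contradiction.

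So $\kappa=0$ and $\psi$ is affine. After rescaling $\tilde Y$, we may take $\tilde\varphi=\varphi$. Since $\tilde\alpha=\alpha$, it follows that $\tilde\cP=\cP$.
\end{proof}

\subsection{The degenerate classes}

Neither hypothesis of Theorem~\ref{thm:main} can be dropped. For irreducibility, take $A=Y-X$, $B=-\theta Y$, $Q=0$ and $Y_0=0$. The observed law does not depend on $\theta$. However, when $A_1=1$, both translations and \eqref{eq:gauss} preserve $Q+B_1^2=\theta^2$.

For mirror symmetry, take $U=(0,\infty)$, $q(X)=1+X^2$ and $Y_0=\tilde Y_0=0$, and compare
\[
(A,B,Q)=(Y,\ Xq,\ q),\qquad(\tilde A,\tilde B,\tilde Q)=(X\tilde Y,\ q-\tilde Y^2,\ 0).
\]
The first model has $\cP_X=-\frac12\partial_\lambda^2+\frac12q(X)(\lambda^2-X^2)$. It is mirror-symmetric. It is also irreducible, since its algebra contains $\lambda^2$. Its conditionally Gaussian filter \cite[Ch.~12]{LS} has variance $\Pi$ and mean $\bar Y$ satisfying
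\[
\dot\Pi=q-\Pi^2,\qquad \dd\bar Y=Xq\,\dd t+\Pi(\dd X-\bar Y\dd t).
\]
Hence $\bar Y=X\Pi$, and $(X,\Pi)$ solves the second model. The observed laws agree, although $\tilde A_1/A_1$ is not constant. This example also shows that Theorem~\ref{thm:fixed} needs its non-singularity assumption.

\section{Linear and non-linear examples}\label{sec:ex}

We now revisit the two-dimensional models of \cite{B25}, always taking $p>0$. Every conclusion below holds with the initial law unknown.

\subsection{Ornstein-Uhlenbeck and semi-logistic models}

Both models have the form
\[
\dd x=\big(F(x)+cy\big)\dd t+p\,\dd W_1,\qquad \dd y=\big(H(x)+fy\big)\dd t+r\,\dd W_1+s\,\dd W_2,
\]
with $c\ne0$. In the coordinates $X=x/p$ and $Y=c(y-rX)/p$, we have $A_1=1$, $B_1=f-cr/p$ and $Q=c^2s^2/p^2$. Translations and the transforms \eqref{eq:gauss} preserve
\begin{equation}\label{eq:inv}
A_0'+B_1=F'(x)+f,\qquad B_0-B_1A_0=\frac{cH-fF}{p},\qquad Q+B_1^2=\frac{(fp-cr)^2+c^2s^2}{p^2}=:\omega^2 .
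\end{equation}
Conversely, if these quantities agree, then \eqref{eq:gauss} with $k=\tilde B_1-B_1$, followed by a translation, carries one model to the other.

To check irreducibility, let $\tau(x)$ and $\delta(x)$ be the trace and determinant of the Jacobian of the drift, and put $\mathcal D=\partial_\lambda-B_1\lambda$. Modulo constants,
\[
\partial_X\cP_X=-\tau\mathcal D-(\delta+\omega^2)\lambda,\qquad[\cP_X,\partial_X\cP_X]=(\delta+\omega^2)\mathcal D+\tau\omega^2\lambda .
\]
Lemma~\ref{lem:test} applies if $(\delta+\omega^2)^2\ne\tau^2\omega^2$ for some $x$, that is, if neither of $\pm\omega$ is an eigenvalue of the Jacobian there. Under this condition, $p$ and the quantities \eqref{eq:inv} are identifiable and exhaustive.

For linear $F$ and $H$, this recovers the stationary Ornstein-Uhlenbeck list of \cite{B25}. For the semi-logistic model, $F=ax(1-bx)$ and $H=dx(1-ex)$, and the exhaustive set is
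\[
\{ab,\ a+f,\ af-cd,\ abf-cde,\ p,\ (fp-cr)^2+c^2s^2\}.
\]
The list in \cite{B25} also contains $c^2$. That entry should be removed, since rescaling $y$ changes $c^2$ without changing $x$.

\subsection{Geometric noise}

After the rescaling $y\mapsto-by$, the geometric model of \cite{B25} on $x>0$ is
\[
\dd x=(m-ax+y)\dd t+px\,\dd W_1,\qquad \dd y=(n+\gamma x-dy)\dd t+y(r\,\dd W_1+s\,\dd W_2),
\]
where $m=ae+bf$, $n=-b(ce+df)$ and $\gamma=bc$. We consider parameter values with $sn\gamma\ne0$. With $X=p^{-1}\log x$ and $Y=e^{-rX}y$,
\begin{gather*}
A_0=\frac{m/x-a-p^2/2}{p},\qquad A_1=\frac{e^{(r-p)X}}{p},\qquad Q=s^2Y^2,\\
B_0=(n+\gamma x)e^{-rX},\qquad B_1=-d-\frac{r^2}2-rA_0,\qquad B_2=-rA_1 .
\end{gather*}

\emph{Regularity.} Write $\cP_X/P_2=\partial_\lambda^2+c_1\partial_\lambda+c_0$. As $\lambda\to\infty$, we have $c_1=O(\lambda^{-1})$ and $c_0=2B_0/(s^2\lambda)+O(\lambda^{-2})$. The function $c_0-c_1'/2-c_1^2/4$ is unchanged by $\partial_\lambda\mapsto\partial_\lambda+h$, and a mirror symmetry would make it even about $\lambda_0$. Its leading term $2B_0/(s^2\lambda)$ rules this out.

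Suppose that a vector $\mathbf G$ of basis functions spans an invariant space. Then $\cP_X\mathbf G=N_X\mathbf G$ for matrices $N_X$ that do not depend on $\lambda$. Since $B_0$ is not constant, we can choose two values of $X$ with different $B_0$. Dividing the two equations by $P_2$ and subtracting gives
\[
O(\lambda^{-1})\,\mathbf G'+\big(\beta\lambda^{-1}\mathrm{Id}+O(\lambda^{-2})\big)\mathbf G=0,\qquad\beta\ne0,
\]
with rational coefficients, the first of them scalar. If that coefficient is zero, then $\mathbf G=0$. Otherwise $\mathbf G'=N\mathbf G$, where $N=\beta_1\lambda^l(\mathrm{Id}+O(\lambda^{-1}))$ is rational, $\beta_1\ne0$ and $l\ge0$. Substituting into either original equation gives $\beta_1^2\lambda^{2l}(\mathrm{Id}+O(\lambda^{-1}))\mathbf G=0$, so again $\mathbf G=0$. The model is therefore regular.

\emph{Classification.} Only gamma transforms are admissible, and they preserve $A_1$ and $Q$. This identifies $r$ and $s^2$, and forces the affine change to be the identity. If $r=p$, then $P_2$ is a fixed non-zero polynomial in $\lambda-\varphi(X)$, and \eqref{eq:res} has no solution. If $r\ne p$, take $\varphi=A_1/(r-p)$. Then
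\begin{align*}
2P_2&=s^2\lambda^2-2(r^2+s^2-rp)\lambda\varphi+(r^2+s^2-p^2)\varphi^2,\\
P_1(X,0)&=\big(d-a+m/x-p(p-r)\big)\varphi .
\end{align*}
So \eqref{eq:res} holds exactly when
\[
r^2+s^2=p^2,\qquad m=0,\qquad\lambda_1=0,\qquad\nu_1=\frac{d-a}{p(p-r)} .
\]
By \eqref{eq:conj}, the transform has $\tilde A_0=A_0+\nu_1(r-p)$, $\tilde B_1=B_1+\nu_1s^2$ and $\tilde B_0=B_0$. These relations exchange $a$ and $d$.

Hence $\{a,d,m,n,\gamma,p,r,s^2\}$ is identifiable and exhaustive, with exactly one exception. \emph{If $m=0$ and the two variables have equal volatility, then $a$ and $d$ are determined only as an unordered pair.} For $d>a$, the two models are linked by adding to $y$ a standard gamma variable of shape $\nu_1$ multiplied by $p(p-r)x$. If the first model is stationary, so is the second. For $r=0$, this exchange is of the type known for the O'Connell-Yor polymer and its periodic version \cite{OC,CGS}.

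\subsection{Lotka-Volterra model}

The elimination in \cite{B25} yields no equations for
\[
\dd x=(ax+bxy)\dd t+p\,\dd W_1,\qquad \dd y=(cy+dxy)\dd t+s\,\dd W_2 .
\]
Assume that $bds\ne0$. With $X=x/p$ and $Y=by$, we have $A=aX+XY$, $B=(c+dpX)Y$, $Q=b^2s^2$ and $\varphi=X^2/2$. Modulo constants, the coefficients of $X^3$, $X$ and $1$ in $\cP_X$ are
\[
-\tfrac12dp\,\partial_\lambda,\qquad dp\,\lambda\partial_\lambda,\qquad\tfrac12Q\lambda^2+\big(c\lambda-\tfrac12\big)\partial_\lambda .
\]
The algebra therefore contains $\partial_\lambda$, $\lambda^2$ and their commutator $2\lambda$, so the model is regular.

The ratio $\tilde A_1/A_1$ is constant throughout the family. A Gaussian transform adds $-kX^3/2$ to $A_0$, so $k=0$. A translation by $j$ makes $B_0=-jB_1$, so $j=0$. Thus
\[
\{a,\ c,\ d,\ p,\ b^2s^2\}
\]
is identifiable and exhaustive.

\subsection{Simplified Lotka-Volterra model}

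Replace $bxy$ by $by$, again with $bds\ne0$, and take $Y=by/p$. Then $A=aX+Y$, $B=(c+dpX)Y$ and $Q=b^2s^2/p^2$. Modulo constants, the $X^2$ coefficient of $\cP_X$ is $-dp\,\partial_\lambda$, and $[\partial_\lambda,\cP_X]=c\partial_\lambda+Q\lambda$ at $X=0$. So the model is regular.

The constant term of $\tilde A_0$ forces $j=0$, and the term $-kdpX^2$ in $\tilde B_0$ forces $k=0$. The set $\{a,c,d,p,b^2s^2\}$ is again exhaustive, as was expected in \cite{B25}.

\subsection{Chemical Langevin equation}

The last model of \cite{B25} is not of the form \eqref{eq:model}, because the variance rate of $x$ depends on $y$. It can be settled directly. We use the rate constants of that paper, take them all positive, and start in the open quadrant.

The variance rate $z=(4\alpha+\zeta)x^2+4\beta y+\varepsilon$ is observed through the quadratic variation. The pair $(x,z)$ is a non-degenerate diffusion, so its polynomial drift is determined by its law. The drift of $x$ is
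\[
\tfrac12z-\big(4\alpha+\tfrac12\zeta\big)x^2-\zeta x+\tfrac12\varepsilon,
\]
which identifies $\alpha$, $\zeta$ and $\varepsilon$. Then $\beta y$ is observed, and its drift $\alpha\beta x^2-(\beta+\delta)\beta y+\beta\gamma$ identifies the other three rates. All six are globally identifiable, whereas \cite{B25} establishes local identifiability.

\section{Discussion}

For regular near-linear models, the law of one observed variable determines the hidden dynamics up to a short list of explicit transformations. An exhaustive analysis requires only the normal form \eqref{eq:normal}, a check of regularity, and either \eqref{eq:gauss} or \eqref{eq:res}. The hierarchy of moments is not needed, nor is their existence.

The classification also explains how noise and initial conditions affect identifiability. Additive hidden noise permits a continuous ambiguity, although the structure of a parametric family may remove it, as in the Lotka-Volterra model. Multiplicative hidden noise leaves at most a finite ambiguity beyond affine changes, and only under the special condition \eqref{eq:res}. A fixed non-degenerate initial state removes both.

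Our results have two main limitations. For arbitrary initial laws, we have not classified the reducible models, or the mirror-symmetric pairs with $\tilde A_1/A_1$ non-constant. Both classes contain further ambiguities. In addition, the analysis is two-dimensional. With several hidden variables, moving the endpoint of a scalar path reveals the conditional moment generating function only along a curve, and a different argument will be needed.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:io}}\label{app:io}

Since $u_s(X_s)$ is a sub-probability density, almost every path has $G_s(\varphi(X_s))<\infty$ at all rational $s$ before its exit from $U$. Fix such a path. All expectations below are under $\mathbb P^0$, conditional on this path. Under this conditioning, $Y$ is a time-inhomogeneous diffusion driven by $\mathbf W^\perp$.

We have $P_2(X_{t_0},\varphi(X_{t_0}))<0$. So we can choose a rational $s<t_0$, a time $t_2>t_0$ and a compact interval $\mathcal J$ such that, for $t\in[s,t_2]$, the point $\varphi(X_t)$ is interior to $\mathcal J$ and $P_2(X_t,\cdot)\le-\delta<0$ on $\mathcal J$.

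Let $\ell(t)$ be an affine function with values in $\mathcal J$. By It\^o's lemma, before time $\zeta$ the process $N_t=R_te^{\ell(t)Y_t}$ has drift
\[
\big(P_2Y_t^2+P_1Y_t+P_0+\dot\ell\,Y_t\big)N_t\le CN_t,
\]
where the $P_i$ are evaluated at $(X_t,\ell(t))$. By localisation and Fatou's lemma, $\E N_\tau\le C'\,\E N_{t'}$ for all stopping times $\tau\ge t'$ in the domain of $\ell$.

Fix $t_1\in(s,t_0)$. Letting $\ell$ run from $\varphi(X_s)$ at time $s$ to $\lambda$ at time $t_1$ shows that $G_{t_1}(\lambda)<\infty$ for all $\lambda\in\mathcal J$. Next take $\ell$ constant on $[t_1,t_2]$, equal to either endpoint of $\mathcal J$. It follows that, for $\lambda$ interior to $\mathcal J$ and small $\varepsilon>0$,
\begin{equation}\label{eq:ui}
\E\big[R_\tau e^{\lambda Y_\tau+\varepsilon|Y_\tau|}\big]\le C''\qquad\text{for all stopping times }\tau\in[t_1,t_2].
\end{equation}

Apply It\^o's lemma with $\ell=\lambda$ from time $t_1$, stopping at the first time $\tau_n\ge t_1$ at which $|Y|\ge n$. By \eqref{eq:ui}, the event $\{\tau_n\le t\}$ contributes at most $C''e^{-\varepsilon n}$ to $\E N_{t\wedge\tau_n}$. The same bound justifies dominated convergence in the drift term. Letting $n\to\infty$,
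\[
G_t(\lambda)=G_{t_1}(\lambda)+\int_{t_1}^t\cP_{X_r}G_r(\lambda)\,\dd r .
\]
Each $G_t$ is holomorphic in the strip where $\operatorname{Re}\lambda$ is interior to $\mathcal J$, and is bounded there uniformly in $t\in[t_1,t_2]$. The identity extends to this strip. By Cauchy's estimates, all $\lambda$-derivatives of $G$ are locally Lipschitz in $t$, and the identity then shows that they are jointly $C^1$. Changing variables to $\xi$ gives \eqref{eq:io}.

For a deterministic initial state, $G_0$ is finite everywhere, and the argument applies with $t_1=0$. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Fix $X_*$ with $A_1\tilde A_1(X_*)\ne0$. The leading coefficient of $\cK_{X_*}$ equals $-1/2$ at $\xi=X_*$. Near that point, apply the classical Liouville transformation: choose a real coordinate $z$ and a multiplier that turn $\cK_{X_*}$ into $-\partial_z^2$ plus a function. Apply the same transformation to every $\cK_X$, and call the results $\cH_X$. This family depends only on $\cK$, so it is common to both models. The operators $\cH_X$ do not all have constant coefficients, for otherwise the constants would form an invariant space and $\cM$ would be reducible.

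As a function of $z$, the variable $\lambda=\varphi(\xi)$ satisfies
\[
(\dd\lambda/\dd z)^2=-P_2(X_*,\lambda).
\]
According as $P_2(X_*,\cdot)$ has degree $0$, $1$ or $2$, it is therefore an affine function of
\[
z,\qquad(z-z_0)^2,\qquad\text{or}\qquad\cos\kappa(z-z_0),
\]
with $z_0$ real and $\kappa>0$. Let $\Gamma$ be the group of maps $z\mapsto\pm z+\text{const}$, with real constant, that preserve $\lambda(z)$. It is trivial, of order two, or infinite dihedral, respectively. It determines $\lambda(z)$ up to an affine map.

The operator $\cH_X$ is obtained from $\cP_X$ by the substitution $\partial_\lambda\mapsto\partial_\lambda+h_*$, where
\[
h_*=\frac{\partial_\lambda P_2-2P_1}{4P_2}\bigg|_{X=X_*}.
\]
Its coefficients in $z$ thus extend meromorphically to $\mathbb C$, with poles only at critical points of $\lambda(z)$. Let $\Gamma_*\supset\Gamma$ be the group of all maps $z\mapsto\pm z+\text{const}$, with real constant, that preserve every $\cH_X$. We claim that $\Gamma_*=\Gamma$.

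In degrees $0$ and $1$, the coefficients are rational in $z$ and not all constant. So $\Gamma_*$ contains no non-trivial translation, and has order at most two. It can exceed $\Gamma$ only in degree $0$, by containing a reflection. That reflection would be a mirror symmetry.

In degree $2$, normalise so that $\lambda=\cos z$. The poles lie in $\pi\mathbb Z$. The function $h_*$ is bounded at infinity and every $P_i$ is $O(\lambda^2)$, so the coefficients of $\cH_X$ are $O(e^{2|\operatorname{Im}z|})$ as $|\operatorname{Im}z|\to\infty$. If $\Gamma_*\ne\Gamma$, then $\Gamma_*$ contains a translation by some $\tau\notin2\pi\mathbb Z$. There are two possibilities.
\begin{itemize}
\item If $\tau\notin\pi\mathbb Z$, the set of poles cannot be invariant unless it is empty. The coefficients are then trigonometric polynomials of degree at most two with period $\tau$. They are therefore constant, which we have excluded.
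\item If $\tau$ is an odd multiple of $\pi$, it acts as $\lambda\mapsto-\lambda$. This is a mirror symmetry, which is also excluded.
\end{itemize}

This proves the claim. The same argument applies to $\tilde\cM$, so $\tilde\Gamma=\Gamma_*=\Gamma$. Hence $\tilde\varphi$ is affine in $\varphi$ near $X_*$, and so on $U$. \qed

\subsection{Proof of Lemma~\ref{lem:inter}}\label{app:inter}

Let $L$ and $\hat L$ be the two generators. We first prove that
\begin{equation}\label{eq:intertw}
L\Lambda f=\Lambda\hat Lf\qquad\text{for }f\in C_c^\infty(U\times\R).
\end{equation}
Write $L=\frac12M^2+L_0$, where
\[
M=\partial_X+A,\qquad L_0=\tfrac12Q\,\partial_Y^2+B\,\partial_Y-\tfrac12(A^2+\partial_XA).
\]
The function $E_\lambda=\exp\big((\lambda-\varphi(X))Y-\alpha(X)\big)$ satisfies $ME_\lambda=0$ and $L_0E_\lambda=\cP_XE_\lambda$. Hence $F_\lambda=w(\lambda)E_\lambda$ satisfies $MF_\lambda=0$ and $L_0F_\lambda=\hat\cP_XF_\lambda$. Here $w$ is continued analytically to the vertical strip over $\varphi(U)$. For $\chi\in C_c^\infty(U)$ and real $\omega$, it follows that
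\[
L\big[\chi F_{\varphi(X)+i\omega}\big]=\Big[\tfrac12\chi''+\big(\chi'A_1+\tfrac12\chi A_1'\big)\partial_\lambda+\tfrac12\chi A_1^2\partial_\lambda^2+\chi\hat\cP_X\Big]F_\lambda\,\Big|_{\lambda=\varphi(X)+i\omega}.
\]
The same formula holds with $\hat L$ and $\hat E_\lambda$ in place of $L$ and $F_\lambda$. By the definition of $\Lambda$, we have $\Lambda\hat E_\lambda=F_\lambda$, and this identity may be differentiated in $\lambda$. So \eqref{eq:intertw} holds for all functions $\chi(X)e^{i\omega Y}$.

A general $f$ is a Fourier integral of such functions, with amplitudes whose derivatives decay rapidly in $\omega$. The variable $\eta_X$ has all moments, and the $X$-derivatives of its characteristic function grow at most polynomially in $\omega$, locally uniformly in $X$. We may therefore integrate in $\omega$. This proves \eqref{eq:intertw}, and shows that $\Lambda f$ is bounded and $C^2$.

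Now let $\chi\in C_c^\infty(U)$ equal one on a compact interval $J$. In the coordinates of \eqref{eq:model}, the operators $\chi^2L$ and $\chi^2\hat L$ correspond to SDEs with locally Lipschitz coefficients of linear growth. Their martingale problems are thus well posed and non-explosive. Denote their transition kernels by $\mathsf T_t$ and $\hat{\mathsf T}_t$.

The kernel $\Lambda$ commutes with multiplication by functions of $X$. So $\chi^2L\Lambda f=\Lambda\chi^2\hat Lf$, and this function is bounded. By Dynkin's formula, for every initial law $\pi_0$, the probability measures $\pi_0\mathsf T_t\Lambda$ solve the weak forward equation of $\chi^2\hat L$.

We use the following uniqueness result \cite[Ch.~4, Prop.~9.19]{EK}. Consider an operator on $C_0$ of a locally compact separable metric space that satisfies the positive maximum principle and whose domain is a dense subalgebra. If its martingale problem is well posed, then its forward equation has a unique probability-valued solution from each initial law. It follows that $\mathsf T_t\Lambda=\Lambda\hat{\mathsf T}_t$.

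Since $\Lambda$ commutes with functions of $X$, iteration gives
\[
\pi\Lambda\,\hat{\mathsf T}_{t_1}H_1\hat{\mathsf T}_{t_2-t_1}\cdots H_n\hat{\mathsf T}_{t-t_n}f=\pi\,\mathsf T_{t_1}H_1\mathsf T_{t_2-t_1}\cdots H_n\mathsf T_{t-t_n}\Lambda f
\]
for bounded functions $H_i(X)$. By a monotone class argument, the lemma holds for the cut-off processes. These agree with the original processes while $X$ remains in $J$. Restricting $H$ to such paths and letting $J\uparrow U$ completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{LG} L. Ljung and T. Glad. On global identifiability for arbitrary model parametrizations. \emph{Automatica} 30 (1994), 265--276.
\bibitem{LP} A. Lindquist and G. Picci. Realization theory for multivariate stationary Gaussian processes. \emph{SIAM J. Control Optim.} 23 (1985), 809--857.
\bibitem{Wang} Y. Wang, X. Geng, W. Huang, B. Huang and M. Gong. Generator identification for linear SDEs with additive and multiplicative noise. arXiv:2310.19491 (2023).
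\bibitem{Faul} L. Faul, L. Hoessly and P. Xia. Identifiability of SDEs for reaction networks. arXiv:2505.07638 (2025).
\bibitem{Cecc} A. Ceccarelli, A. P. Browning and R. E. Baker. Structural identifiability of partially-observed stochastic processes: from single-particle trajectories to total particle density data. arXiv:2605.13504 (2026).
\bibitem{B20} A. P. Browning, D. J. Warne, K. Burrage, R. E. Baker and M. J. Simpson. Identifiability analysis for stochastic differential equation models in systems biology. \emph{J. R. Soc. Interface} 17 (2020), 20200652.
\bibitem{B25} A. P. Browning, M. J. Chappell, H. Rahkooy, T. E. Loman and R. E. Baker. Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241 (2025).
\bibitem{Davis} M. H. A. Davis. On a multiplicative functional transformation arising in nonlinear filtering theory. \emph{Z. Wahrsch. Verw. Gebiete} 54 (1980), 125--139.
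\bibitem{CEK} C. D. Charalambous, R. J. Elliott and V. Krishnamurthy. Conditional moment generating functions for integrals and stochastic integrals. \emph{SIAM J. Control Optim.} 42 (2003).
\bibitem{Dupire} B. Dupire. Functional It\^o calculus. \emph{Quant. Finance} 19 (2019), 721--729.
\bibitem{Brockett} R. W. Brockett. Nonlinear systems and nonlinear estimation theory. Report BW 139/81, Mathematisch Centrum, Amsterdam (1981).
\bibitem{RP} L. C. G. Rogers and J. W. Pitman. Markov functions. \emph{Ann. Probab.} 9 (1981), 573--582.
\bibitem{OC} N. O'Connell. Directed polymers and the quantum Toda lattice. \emph{Ann. Probab.} 40 (2012), 437--458.
\bibitem{Petrov} L. Petrov. Parameter permutation symmetry in particle systems and random polymers. \emph{SIGMA} 17 (2021), 021.
\bibitem{CGS} I. Corwin, Y. Gu and E. Sorensen. Periodic Pitman transforms and jointly invariant measures. arXiv:2409.03613 (2024).
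\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes II}, 2nd edn. Springer (2001).
\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley (1986).
\end{thebibliography}

\end{document}
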